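# Two Bayesian neural network units are as Gaussian as they are independent

Claude

*Autonomous unpublished manuscript*

## Abstract

The units of a Bayesian neural network become independent and Gaussian as the width grows. We show that at finite width these two properties are quantitatively equivalent, however strong the dependence. Suppose that two units of a layer with Gaussian weights share $\mathcal I$ nats of mutual information. Then there is a random kernel, carrying $O(\mathcal I)$ nats about them, given which they are within $O(\mathcal I)$ of two independent Gaussian processes in relative entropy. The converse also holds. The constants do not depend on the width, the depth, the activation or the number of inputs, which may be infinite. In particular, on $n$ labels drawn from its prior, a network can beat kernel selection by a constant margin only if $\mathcal I$ is at least of order $n$. The result is an inverse theorem of polynomial Freiman–Ruzsa type for Maxwell's characterization of the Gaussian law.

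## 1 Introduction

Layer $\ell$ of a Bayesian neural network sends an input $x=\boldsymbol h^{(0)}(x)$ to

$$
\boldsymbol g^{(\ell)}(x)=\boldsymbol W^{(\ell)\top}\boldsymbol h^{(\ell-1)}(x),\qquad \boldsymbol h^{(\ell)}(x)=\phi\big(\boldsymbol g^{(\ell)}(x)\big), \tag{1}
$$

where the weight matrices are random and $\phi$ is the activation. We fix $n\le\infty$ inputs. A *unit* is one coordinate of $\boldsymbol g^{(\ell)}$ evaluated at all of them, so it is a random element of $\mathbb R^n$.

With Gaussian weights, the units of a layer converge to independent Gaussian processes at infinite width (Neal, 1996; Matthews et al., 2018; Lee et al., 2018), and inference reduces to kernel regression. Vladimirova et al. (2021) showed that at finite width two units are dependent, although their covariance and rank correlations vanish. Working with a single input, they suggested that closeness to a Gaussian process should be read as weak dependence, and that dependence may be tied to representation learning.

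Both suggestions matter most on a whole dataset, where the dependence need not be small. There the first one fails if it is taken literally: two units can share at most one bit and still be at relative entropy of order $n$ from every Gaussian process (Section 3). The kernel must be allowed to adapt, at a price.

In this note, we charge the kernel for the information it carries about the units. We prove in Section 2 that the resulting distance to Gaussian processes equals the mutual information between two units, up to a universal factor. To our knowledge, no such equivalence was known beyond the regime of small dependence. Section 3 gives examples, and Section 4 discusses earlier work.

## 2 Dependence properties

Let $g,\tilde g$ be two distinct units of a layer. We call the pair $Z=(g,\tilde g)$ *invariant* if $ZO$ has the law of $Z$ for every orthogonal $2\times2$ matrix $O$.

Invariance holds in Equation (1) whenever the columns of $\boldsymbol W^{(\ell)}$ are i.i.d. centered Gaussian vectors, with any covariance, independent of the earlier layers. Nothing else is required of those layers. It also holds for Haar orthogonal weights and for Gaussian weights with a common random scale. It is preserved by adding i.i.d. centered Gaussian biases or observation noise.

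We write $\mathsf h$ for differential entropy, $\mathrm{KL}$ for relative entropy, $P_X$ for the law of $X$, and

$$
\mathcal I=I(g;\tilde g)
$$

for the mutual information between the units. An invariant pair is *regular* if $n<\infty$ and it is the sum of a bounded invariant pair and independent $N(0,\sigma^2\mathrm{Id})$ noise, with $\sigma>0$.

The key step concerns the law of one unit given the other. For a centered vector $X\sim\mu$ in $\mathbb R^n$, let $\mathrm{MC}(X,U)$ be the maximum of $\mathbb E\langle X,U\rangle$ over couplings, and put

$$
\delta(X,U)=\mathrm{MC}(X,U)-\mathsf h(X)-\mathsf h(U)+n\log2\pi,\qquad S(\mu)=\inf_U\delta(X,U). \tag{2}
$$

The infimum is over vectors $U$ with a log-concave density. The entropic Blaschke–Santaló inequality (Fathi, 2018) gives $S\ge0$, and $S$ vanishes at Gaussian laws. All proofs are in Appendix A.

**Theorem 2.1 (One unit given the other).** *Every regular invariant pair satisfies $\mathbb E\,S(P_{g|\tilde g})\le\mathcal I$.*

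For a positive semidefinite $n\times n$ kernel $Q$, let $\gamma_Q$ be the centered Gaussian process law with covariance $Q$. Define

$$
\Gamma=\inf_Q\Big\{I(Z;Q)+\mathbb E\,\mathrm{KL}\big(P_{Z|Q}\,\big\|\,\gamma_Q\otimes\gamma_Q\big)\Big\}, \tag{3}
$$

where $Q$ ranges over random kernels coupled with $Z$. We call the expression in braces the *cost* of $Q$. Its first term is the information spent on choosing the kernel. Its second term is the error made by then treating the units as independent Gaussian processes.

**Theorem 2.2 (Dependence and Gaussianity).** *There is a universal constant $C$ such that every invariant pair, on any number $n\le\infty$ of inputs, satisfies*

$$
\mathcal I\ \le\ \Gamma\ \le\ C\,\mathcal I .
$$

*Moreover, some random kernel has cost at most $C\mathcal I$.*

No density, moment or smallness assumption is made. The case $\mathcal I=0$ is Maxwell's theorem that an invariant pair of independent vectors is Gaussian (see Kac, 1939).

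**Remark 2.1.** The proof uses the Kannan–Lovász–Simonovits (KLS) theorem, established in recent preprints, in Lemma A.2 only. With the earlier bound of Klartag (2023) in its place, the same proof gives $C=O(\log(n+1))$ for finite $n$.

**Remark 2.2.** Invariance cannot be dropped. Under the independent non-Gaussian elliptical weight vectors allowed by Vladimirova et al. (2021), first-layer units are independent and not Gaussian.

### 2.1 Corollaries

Let the pair be invariant with $\mathcal I<\infty$. First, a single Gaussian process already captures a part of the prior.

**Corollary 2.1.** *Some deterministic kernel $Q$ satisfies $\mathrm{TV}(P_Z,\gamma_Q\otimes\gamma_Q)^2\le1-e^{-C\mathcal I}$.*

Second, exponentially many in $\mathcal I$ cover almost all of it.

**Corollary 2.2.** *Let $0<\varepsilon<1$ and $t=2(C\mathcal I+2)/\varepsilon$. There are at most $e^{2t}$ deterministic kernels $Q_j$ such that, for every event $B$,*

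$$
P_Z(B)\le\varepsilon+e^{t}\sum_j(\gamma_{Q_j}\otimes\gamma_{Q_j})(B).
$$

Finally, let $n<\infty$ and view the coordinates $g_1,\dots,g_n$ of $g$, noise included, as labels revealed in turn. Let $m_a^Q$ be the kernel regression prediction of $g_a$, that is, its conditional mean under $\gamma_Q$ given the earlier labels.

**Corollary 2.3.** *There is one random kernel $Q$, with $I(g;Q)\le C\mathcal I$, such that for all predictors $\hat g_a=\hat g_a(g_1,\dots,g_{a-1})$ and every nondecreasing loss $\lambda:[0,\infty)\to[0,1]$,*

$$
\frac1n\sum_{a=1}^n\mathbb E\,\lambda(|g_a-m^Q_a|)\le\frac1n\sum_{a=1}^n\mathbb E\,\lambda(|g_a-\hat g_a|)+\sqrt{\frac{2C\mathcal I}{n}} .
$$

The competitor may be the exact posterior of the network. If it beats, by a margin $\varepsilon$, every kernel carrying at most $\varepsilon^2n/2$ nats about the labels, then $\mathcal I\ge\varepsilon^2n/(2C)$.

## 3 Examples

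There are two natural candidates for $Q$ in Equation (3): a fixed kernel, and the kernel computed by the previous layer. Neither satisfies the upper bound. Both examples use $n$ orthonormal inputs.

**A fixed kernel.** Take first-layer Gaussian weights whose common variance is $1$ or $4$ with equal probability. The units are independent given this variance, so $\mathcal I\le\log2$. Also $\mathrm{Cov}(g)=\frac52\mathrm{Id}$ and $\mathsf h(g)\le\frac n2\log(4\pi e)+\log2$. Hence every deterministic $Q$ has

$$
\mathrm{KL}(P_g\|\gamma_Q)\ge\tfrac n2\log\tfrac54-\log2 .
$$

Similarly, an independent copy $g'$ of $g$ gives $\mathsf h\big((g+g')/\sqrt2\big)-\mathsf h(g)\ge\frac n4\log\frac54-\log2$. So $\mathcal I$ does not control the deficit in the entropy power inequality either.

**The network's own kernel.** Take a linear network of width $H\ge\max(n,4)$. Then $Z=WW'/\sqrt H$, with independent standard Gaussian matrices $W$ and $W'$ of sizes $n\times H$ and $H\times2$. Given $K=WW^\top/H$, the pair has law $\gamma_K\otimes\gamma_K$. The Wishart determinant formula gives

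$$
I(Z;K)\ge\mathsf h(g|W')-\mathsf h(g|K)=\frac12\sum_{i=0}^{n-1}\big(\mathbb E\log\chi^2_H-\mathbb E\log\chi^2_{H-i}\big)\ge\frac{n(n-1)}{4H}.
$$

On the other hand, taking $Q=\mathrm{Id}$, conditioning on $W'$ and using $\mathbb E\log\chi_k^2\ge\log(k-2)$ gives

$$
\mathcal I\le\Gamma\le-\frac n2\,\mathbb E\log\det\frac{W'^\top W'}{H}\le\frac{5n}{2(H-3)} .
$$

At $H=n$, the dependence is bounded while the cost of $K$ is at least $(n-1)/4$.

## 4 Discussion

Covariance and rank correlations do not see the dependence between units. Mutual information does, and it determines the cost of replacing the pair by Gaussian processes. Our statements are averages under the prior and do not address an arbitrary fixed dataset. The constant $C$ is large, and the proof gives no efficient way to compute $Q$.

**Representation learning.** Aitchison (2020) attributes the flexibility of finite networks to the randomness of their kernel. Data-adapted kernels have been derived for linear networks (Li and Sompolinsky, 2021), through an ansatz at proportional width (Pacelli et al., 2023; Baglioni et al., 2026), and through large deviations (Papagiannouli et al., 2026). Theorem 2.2 needs no limit, and Corollary 2.3 makes extensive pairwise dependence necessary for doing better than kernel selection. It is not sufficient for a single output. In the linear network with $H=1$ and $n\ge2$ the units are proportional, so $\mathcal I=\infty$, yet each is a Gaussian vector with one random scale.

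**Width and depth.** Quantitative central limit theorems (Favaro et al., 2025; Celli and Peccati, 2025) bound the distance to the infinite-width process, with constants depending on the depth and the inputs. Pleiss and Cunningham (2021) describe opposite effects of width and depth on Gaussianity, and Vladimirova et al. (2021) observe opposite effects on dependence. By Theorem 2.2, any architectural choice affects $\Gamma$ and $\mathcal I$ alike, up to a universal factor.

**Inverse theorems.** Stability results for Gaussian characterizations, such as Mahvari and Kramer (2023), treat nearly independent vectors. The model for a dimension-free linear bound at arbitrary deficit is the theorem of Gowers et al. (2025), where subgroups play the role of Gaussians. Our proof is different from theirs. Definition (3) is a relaxed Gaussian version of the common information of Wyner (1975).

**Origin of the tools.** Lemma A.1 is an analogue of the visibility lemma of Guth (2010). It uses normal derivatives of plurisubharmonic functions, as in Bedford and Taylor (1986) and Baran (1992), and concentrates mass with Yau's theorem, as in Demailly (1993). X. Hu recently combined complex Monge–Ampère measures with comparison along lines for the joints problem (see the account in arXiv:2612.20799). The time-reversed coupling in Appendix A.2 is due to Courtade et al. (2024), in the form given by Lehec (2025). The use of the Poincaré inequality there follows Eldan and Mikulincer (2020) and Klartag (2023). Gaussian location mixtures appear as near-extremizers in Eldan et al. (2020).

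## A Properties of invariant pairs

Throughout, we write $Z=(X,Y)$ for $(g,\tilde g)$.

### A.1 One unit given the other

An invariant pair describes a stationary motion on the ellipse $\theta\mapsto Y\cos\theta+X\sin\theta$, with position $Y$ and velocity $X$. We construct a way of measuring velocities that has prescribed volume and makes every such ellipse short.

Let $\Phi_0(z)=\frac12\log(1+|z|^2)$ on $\mathbb C^n$, let $\partial\bar\partial\Phi$ denote the complex Hessian matrix, and put

$$
c_n=\int_{\mathbb C^n}\det(4\partial\bar\partial\Phi_0)=\frac{(2\pi)^n}{n!}.
$$

We use three facts on plurisubharmonic (psh) functions.

* **Yau (1978).** Let $\rho$ be a probability density on $\mathbb C^n$ that extends to a smooth positive volume form on $\mathbb{CP}^n$. There is a smooth strictly psh $\Phi$ with $\sup(\Phi-\Phi_0)=0$ and $\det(4\partial\bar\partial\Phi)=c_n\rho$.
* **Compactness** (Guedj and Zeriahi, 2017, Chapter 8). The psh functions with $\sup(\Phi-\Phi_0)=0$ form a bounded subset of $L^1_{\rm loc}(\mathbb C^n)$.
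* **Chern–Levine–Nirenberg inequality** (Demailly, 2012, Section III.3). Let $E\subset\operatorname{int}E'$ be compact sets and let $\Phi,u$ be psh, with $u$ locally bounded. Then $\int_E|\Phi|\,(dd^cu)^n\le C_{E,E'}\|\Phi\|_{L^1(E')}\|u\|^n_{L^\infty(E')}$.

**Lemma A.1.** *Let $p\ge0$ be continuous and compactly supported on $\mathbb R^n$, with $\int p<1$. There are nonempty compact convex sets $\Omega_y\subset\mathbb R^n$, $y\in\mathbb R^n$, with jointly measurable support functions $s_y(x)=\max_{\omega\in\Omega_y}\langle\omega,x\rangle$, such that $\operatorname{vol}\Omega_y\ge c_np(y)$ and*

$$
\frac1{2\pi}\int_0^{2\pi}s_{z(\theta)}\big(z'(\theta)\big)\,d\theta\le1 \tag{4}
$$

*for every curve $z(\theta)=a\cos\theta+b\sin\theta$ with $a,b\in\mathbb R^n$.*

*Proof.* **A potential concentrated near $\mathbb R^n$.** Choose $r\in(0,1]$ and a smooth compactly supported $F\ge0$ such that $\int F<1$ and $F(y')\ge p(y)$ whenever $|y-y'|\le r$. Let $\beta_\varepsilon$ be a smooth probability density on $\mathbb R^n$ supported in the ball of radius $\varepsilon$.

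Apply Yau's theorem to the sum of $y+iv\mapsto F(y)\beta_\varepsilon(v)$ and $(1-\int F)$ times the Fubini–Study probability density. Call the solution $\Phi_\varepsilon$, and smooth it in the real directions at the fixed scale $r$:

$$
\Psi_\varepsilon(y+iv)=\int\Phi_\varepsilon(y'+iv)\,\beta_r(y-y')\,dy'.
$$

This function is strictly psh and at most $\Phi_0+1$. Concavity of $\det^{1/n}$ gives

$$
\det(4\partial\bar\partial\Psi_\varepsilon)(y+iv)\ge c_n\,p(y)\,\beta_\varepsilon(v). \tag{5}
$$

**Passing to the limit.** For $u(z)=\sum_j|\operatorname{Im}z_j-v_j|$, the measure $(dd^cu)^n$ is a fixed positive multiple of Lebesgue measure on $\mathbb R^n+iv$. The last two facts above therefore bound $\Phi_\varepsilon(\cdot+iv)$ in $L^1_{\rm loc}(\mathbb R^n)$, uniformly in $\varepsilon$ and in bounded $v$. So $\Psi_\varepsilon$, $\nabla_y\Psi_\varepsilon$ and $\nabla_y^2\Psi_\varepsilon$ are locally bounded, uniformly in $\varepsilon$. Since

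$$
\nabla_y^2\Psi_\varepsilon+\nabla_v^2\Psi_\varepsilon=\operatorname{Re}(4\partial\bar\partial\Psi_\varepsilon)\succ0, \tag{6}
$$

the functions are also locally uniformly semiconvex in $v$. They are thus locally equi-Lipschitz. Along a sequence $\varepsilon\to0$, they converge locally uniformly to a locally Lipschitz psh function $\Psi\le\Phi_0+1$.

**The convex sets.** Fix $y$, and choose $M$ with $\nabla^2_y\Psi_\varepsilon(y+iv)\preceq M\,\mathrm{Id}$ for all $\varepsilon$ and $|v|\le1$. On this ball put $\psi_\varepsilon(v)=\Psi_\varepsilon(y+iv)+M|v|^2/2$. Its Hessian dominates the matrix in (6). A positive definite Hermitian matrix $A$ satisfies $\det\operatorname{Re}A\ge\det A$, by concavity of $\log\det$. So $\psi_\varepsilon$ is strictly convex, and (5) yields

$$
\operatorname{vol}\nabla\psi_\varepsilon(\{|v|\le\varepsilon\})=\int_{|v|\le\varepsilon}\det\nabla^2\psi_\varepsilon\ge c_np(y).
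$$

Let $\Omega_y$ be the subdifferential at $0$ of the convex function $\lim\psi_\varepsilon$. Gradients $\nabla\psi_\varepsilon(v_\varepsilon)$ with $|v_\varepsilon|\le\varepsilon$ are bounded, and all their limit points lie in $\Omega_y$. Every neighborhood of $\Omega_y$ therefore eventually contains the gradient image above, which gives $\operatorname{vol}\Omega_y\ge c_np(y)$. The support function is the directional derivative

$$
s_y(x)=\lim_{\tau\downarrow0}\frac{\Psi(y+i\tau x)-\Psi(y)}{\tau},
$$

which is jointly measurable.

**Ellipses.** Extend $z$ holomorphically, so that $z(\theta+i\tau)=z(\theta)\cosh\tau+iz'(\theta)\sinh\tau$. The function $\Psi\circ z$ is subharmonic and $2\pi$-periodic. Hence

$$
m(\tau)=\frac1{2\pi}\int_0^{2\pi}\Psi\big(z(\theta+i\tau)\big)\,d\theta
$$

is convex. It is at most $|\tau|+O(1)$, because $\Psi\le\Phi_0+1$. So $m'(0+)\le1$. Since $\Psi$ is locally Lipschitz, dominated convergence identifies $m'(0+)$ with the left side of (4). ∎

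**Theorem 2.1.** *Every regular invariant pair satisfies $\mathbb E\,S(P_{X|Y})\le\mathcal I$.*

*Proof.* Let $f$ be the density of $Y$ and $\mu_y=P_{X|Y=y}$. Each $\mu_y$ is symmetric, by invariance. It is the law of a bounded vector plus Gaussian noise, so its entropy is bounded uniformly in $y$. Put

$$
\mathsf h^*(\mu)=\mathsf h(\mu)+S(\mu)=\inf_U\{\mathrm{MC}(X,U)-\mathsf h(U)\}+n\log2\pi .
$$

The infimum may be restricted to a fixed countable family of log-concave laws, dense for the metric $W_2(U,U')+|\mathsf h(U)-\mathsf h(U')|$. So $\mathsf h^*(\mu_y)$ is measurable in $y$, and near-minimizers can be chosen measurably. Since $\mathcal I=\mathsf h(Y)-\mathsf h(X|Y)$, we must show that $\mathbb E\,\mathsf h^*(\mu_Y)\le\mathsf h(Y)$.

Apply Lemma A.1 to a continuous compactly supported $p$ with $0\le p\le f$. Use (4) with $(a,b)=(Y,X)$ and with $(a,b)=(Y,-X)$. In the first case $(z(\theta),z'(\theta))$ has the law of $(Y,X)$ for every $\theta$, and the second case is the same ellipse traversed backwards. As $s_y(x)+s_y(-x)\ge0$, Tonelli's theorem gives

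$$
\mathbb E\,[s_Y(X)+s_Y(-X)]\le2 .
$$

Let $B_\tau$ be the ball of radius $\tau$, and test $\mathsf h^*(\mu_y)$ with $U$ uniform on $n(\Omega_y+B_\tau)$. Under any coupling, $\langle X,U\rangle\le ns_y(X)+n\tau|X|$. By the symmetry of $\mu_y$,

$$
\mathbb E\,\mathsf h^*(\mu_Y)\le n+n\tau\,\mathbb E|X|-n\log n-\mathbb E\log\max\{c_np(Y),\operatorname{vol}B_\tau\}+n\log2\pi .
$$

Let $p\uparrow f$, using monotone convergence, and then let $\tau\downarrow0$. We get

$$
\mathbb E\,\mathsf h^*(\mu_Y)\le\mathsf h(Y)+\log\frac{n!\,e^n}{n^n}\le\mathsf h(Y)+1+\tfrac12\log n. \tag{7}
$$

To remove the error term, we check that $\mathsf h^*(\mu_1\otimes\mu_2)\ge\mathsf h^*(\mu_1)+\mathsf h^*(\mu_2)$ for centered laws. If $U=(U_1,U_2)$ is log-concave, so are $U_1$ and the conditional laws of $U_2$ given $U_1$. Couple $X_1\sim\mu_1$ optimally with $U_1$. Given $(X_1,U_1)$, couple $X_2\sim\mu_2$ optimally with $P_{U_2|U_1}$. Then $X_1$ and $X_2$ are independent, and the chain rule for $\mathsf h(U)$ gives the claim.

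Stacking $N$ independent copies of $Z$ gives a regular invariant pair in dimension $nN$. So (7) yields

$$
N\,\mathbb E\,\mathsf h^*(\mu_Y)\le N\mathsf h(Y)+1+\tfrac12\log(nN).
$$

Divide by $N$ and let $N\to\infty$. ∎

### A.2 Auxiliary estimates

We now turn a bound on $\delta(X,U)$ into a Gaussian approximation of $X$. In this subsection, $X$ is centered and is a bounded vector plus independent nondegenerate Gaussian noise. The vector $U$ is log-concave, $\delta=\delta(X,U)$, and $\gamma=N(0,\mathrm{Id})$. Translating $U$ does not change $\delta$, so we take $U$ centered. Nor does the map $(X,U)\mapsto(A^{-\top}X,AU)$ for an invertible matrix $A$.

**The KLS theorem** (Bizeul et al., 2026, Theorem 1.1; also Song and Zhang, 2026; Balasubramanian and Kasiviswanathan, 2026). There is a universal $\Lambda\ge1$ such that $\operatorname{Var}F(U)\le\Lambda\,\mathbb E|\nabla F(U)|^2$ for all locally Lipschitz $F$ and all log-concave $U$ with identity covariance.

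**The Föllmer process** (Lehec, 2013; Eldan and Mikulincer, 2020). For a centered law $\nu$ with finite entropy and an exponential moment, this is a Markov process $U_t=B_t+\int_0^tv_s\,ds$, driven by a Brownian motion $B$, with the following properties.

* We have $U_1\sim\nu$, and the path is a Brownian bridge given $U_1$.
* For $t<1$ the drift $v_t$ is a function of $(t,U_t)$ and a centered martingale.
* We have $\mathrm{KL}(P_{U_t}\|N(0,t\,\mathrm{Id}))=\frac12\int_0^t\mathbb E|v_s|^2ds$.

The drift is locally Lipschitz in space for $0<t<1$ and near the starting point. So the solution is strong, that is, adapted to $B$.

Realize $U$ in this way from $B$, with drift $v$. Realize $X$ from the reversed motion $t\mapsto B_1-B_{1-t}$, with drift $u$. Put $w_t=v_t-u_{1-t}$ and $\bar w=\int_0^1w_t\,dt=U-X$. The vectors $v_t$ and $u_{1-t}$ are independent and centered. Also

$$
2\delta=2\,\mathrm{KL}(P_X\|\gamma)+2\,\mathrm{KL}(P_U\|\gamma)-W_2^2(X,U).
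$$

Therefore

$$
2\delta\ge\mathbb E\int_0^1|w_t-\bar w|^2dt=\iint_{0<s<t<1}\mathbb E|w_t-w_s|^2\,ds\,dt. \tag{8}
$$

**Lemma A.2.** *If $\mathrm{Cov}(U)=\mathrm{Id}$, then $\mathrm{KL}(P_U\|\gamma)\le160\Lambda\delta$.*

*Proof.* Let $\xi_r=rU+\sqrt r\,N$, with $N\sim\gamma$ independent of $U$. Write $a_r$ and $A_r$ for the mean and covariance of $U$ given $\xi_r$. With $\|\cdot\|$ the Hilbert–Schmidt norm, put

$$
\bar A_r=\mathbb EA_r,\qquad V(r)=\mathbb E\|A_r-\bar A_r\|^2,\qquad J=\int_0^\infty rV(r)\,dr .
$$

We use the standard identities $\nabla_\xi a_r=A_r$ and $\bar A_r'=-\mathbb EA_r^2$, and the Brascamp–Lieb bound $A_r\preceq\mathrm{Id}/r$.

**Step 1: $J\le8\delta$.** Fix $s\in(0,1)$ and $r=s/(1-s)$. Let

$$
R=U-\mathbb E[U\mid B_{[0,s]}]=B_1-B_s+\int_s^1(v_t-v_s)\,dt .
$$

This differs from $\int_s^1(w_t-w_s)\,dt$ by a function of the increments of $B$ after time $s$. Define $R'$ by keeping those increments and resampling $B_{[0,s]}$. Then

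$$
\mathbb E|R-R'|^2\le2(1-s)\int_s^1\mathbb E|w_t-w_s|^2dt .
$$

Given the two pasts, $R$ and $R'$ are centered. By the bridge property, their covariances $A,A'$ are independent copies of $A_r$. We have

$$
A-A'=\mathbb E\big[(R-R')R^\top+R'(R-R')^\top\mid\text{pasts}\big].
$$

Since $A,A'\preceq\mathrm{Id}/r$, Cauchy–Schwarz gives $2V(r)=\mathbb E\|A-A'\|^2\le\frac4r\mathbb E|R-R'|^2$. Integrating in $s$ and using (8),

$$
\int_0^\infty\frac{rV(r)}{1+r}\,dr\le8\delta .
$$

This did not use $\mathrm{Cov}(U)=\mathrm{Id}$. Apply it to $(X/\lambda,\lambda U)$, for which $V(r)$ becomes $\lambda^4V(\lambda^2r)$. After a change of variable, the denominator becomes $1+r/\lambda^2$. Let $\lambda\to\infty$.

**Step 2: the entropy in terms of $V$.** Put

$$
M_r=\frac{\mathrm{Id}}{1+r}-\bar A_r=\mathrm{Cov}\Big(a_r-\frac{\xi_r}{1+r}\Big)\succeq0 .
$$

By Guo et al. (2005), $2\,\mathrm{KL}(P_U\|\gamma)=\int_0^\infty\operatorname{tr}M_r\,dr$.

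The Poincaré constant of $\xi_r$ is at most $\Lambda r^2+r$. Hence

$$
\mathrm{Id}-\bar A_r=\mathrm{Cov}(a_r)\preceq(\Lambda r^2+r)\,\mathbb EA_r^2\preceq(\Lambda r+1)\bar A_r,
$$

so $\bar A_r^{-1}\preceq(2+\Lambda r)\mathrm{Id}$. The function $\log\det((1+r)\bar A_r)$ vanishes at $0$ and is nonpositive. Its derivative is $\operatorname{tr}M_r-\operatorname{tr}\big(\bar A_r^{-1}\mathbb E(A_r-\bar A_r)^2\big)$. Integrating,

$$
2\,\mathrm{KL}(P_U\|\gamma)\le\int_0^\infty(2+\Lambda r)V(r)\,dr. \tag{9}
$$

**Step 3: small $r$.** Let $k(r)=(1+r)^2\operatorname{tr}M_r$ and $j(r)=k(r)/(1+r)$. Differentiating, and using $\|M_r\|^2\le\operatorname{tr}M_r/(1+r)$, we find

$$
k'=(1+r)^2\big(V+\|M_r\|^2\big),\qquad j'\le(1+r)V .
$$

The Poincaré inequality for $a_r-\xi_r/(1+r)$ reads $k\le(\Lambda r^2+r)k'$. So $j(r)(1+r)(1+\Lambda r)/r$ is nondecreasing. For $r_0=1/(8\Lambda)$ and $r_1=1/\Lambda$, this gives $j(r_1)\ge2j(r_0)$. Hence

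$$
j(r_0)\le j(r_1)-j(r_0)\le\int_{r_0}^{r_1}(1+r)V\le9\Lambda J .
$$

It follows that $\int_0^{r_0}V\le k(r_0)\le11\Lambda J$. Also $\int_{r_0}^\infty V\le8\Lambda J$. The right side of (9) is thus at most $39\Lambda J$, and Step 1 concludes. ∎

**Lemma A.3.** *Let $\Sigma=\mathrm{Cov}(U)$. There is a random vector $T$, coupled with $X$, such that*

$$
I(X;T)+\mathbb E\,\mathrm{KL}\big(P_{X|T}\,\|\,N(T,\Sigma^{-1})\big)\le9016\,\Lambda\delta .
$$

*Proof.* By linear invariance, assume $\Sigma=\mathrm{Id}$. Let $\bar u=\int_0^1u_t\,dt$. By (8) and Lemma A.2,

$$
\eta:=\mathbb E\int_0^1|u_t-\bar u|^2dt\le4\delta+4\,\mathrm{KL}(P_U\|\gamma)\le644\Lambda\delta .
$$

The function $e(t)=\mathbb E|u_t|^2$ is nondecreasing, and the martingale property gives

$$
\eta=\int_0^1(2t-1)e(t)\,dt=\int_0^1|2t-1|\,\big|e(t)-e(\tfrac12)\big|\,dt.
$$

On each half of $[0,1]$, the two factors are monotone in the same direction. Chebyshev's integral inequality yields $\int_0^1|e-e(\frac12)|\le2\eta$. By monotonicity,

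$$
e(\tfrac23)-e(\tfrac13)\le6\eta,\qquad \mathrm{KL}(P_X\|\gamma)-\tfrac12e(\tfrac13)\le4\eta. \tag{10}
$$

Let $D_1,D_2$ be the increments of the Föllmer process of $X$ over $[0,\frac13]$ and $[\frac13,\frac23]$. Their joint density relative to two Brownian increments is a function of $D_1+D_2$. So they are exchangeable, and

$$
I(D_1;D_2)=\frac12\int_0^{2/3}e-\int_0^{1/3}e\le\eta .
$$

Put $b_i=\mathbb E[u_{2/3}\mid D_i]$, so that $b_1=u_{1/3}$. Since $u_{2/3}$ is a function of $D_1+D_2$, exchangeability and (10) give $\mathbb E|b_1-b_2|^2\le24\eta$. The martingale property and exchangeability also give

$$
\mathbb E[X\mid D_1]=D_1+\tfrac23b_1,\qquad\mathbb E[D_1\mid D_2]=\tfrac13b_2 .
$$

Given $D_1$, draw $T$ from the conditional law of $b_2$, independently of $X$. Then $I(X;T)\le I(D_1;D_2)\le\eta$ and $\mathbb E|T|^2=e(\frac13)$. Moreover,

$$
\mathbb E\langle T,X\rangle=\mathbb E\langle b_2,D_1+\tfrac23b_1\rangle=e(\tfrac13)-\tfrac13\mathbb E|b_1-b_2|^2\ge e(\tfrac13)-8\eta .
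$$

Using (10) again,

$$
\mathbb E\,\mathrm{KL}(P_{X|T}\|N(T,\mathrm{Id}))=I(X;T)+\mathrm{KL}(P_X\|\gamma)-\mathbb E\langle T,X\rangle+\tfrac12\mathbb E|T|^2\le13\eta .
$$

The sum in the statement is at most $14\eta$. ∎

### A.3 Dependence and Gaussianity

It remains to remove the means and to give both units the same kernel. For probability laws $p,q$, let $\mathsf b(p,q)=-2\log\int\sqrt{dp\,dq}$. For any law $\nu$ and any $\alpha>0$, Jensen's inequality gives

$$
\mathsf b(p,q)\le\mathrm{KL}(\nu\|p)+\mathrm{KL}(\nu\|q), \tag{11}
$$

$$
\mathrm{KL}(\nu\|q)\le\Big(1+\frac1\alpha\Big)\mathrm{KL}(\nu\|p)+\frac1\alpha\log\int p^{1+\alpha}q^{-\alpha}. \tag{12}
$$

For positive definite matrices, put $d(A,B)=\log\det\frac{A+B}2-\frac12\log\det(AB)$. Gaussian laws with covariances $A$ and $B$ have $\mathsf b\ge d(A,B)$. By Sra (2016), $\sqrt d$ is a metric.

**Lemma A.4.** *Let $\mu$ be an invariant law on $\mathbb R^n\times\mathbb R^n$. Let $p=N(m_1,Q_1)\otimes N(m_2,Q_2)$ and $p'$ be nondegenerate Gaussian laws, with $X+Y$ and $X-Y$ independent under $p'$. Set*

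$$
Q=\tfrac12(Q_1+Q_2)+m_1m_1^\top+m_2m_2^\top .
$$

*Then every law $\nu$ satisfies $\mathrm{KL}(\nu\|\gamma_Q\otimes\gamma_Q)\le138\kappa$, where $\kappa=\mathrm{KL}(\nu\|p)+\mathrm{KL}(\nu\|p')+\mathrm{KL}(\nu\|\mu)$.*

*Proof.* **The covariances are close.** By (11), the covariances of $p$ and $p'$ are at $\sqrt d$-distance at most $\sqrt\kappa$. Swapping $X$ and $Y$ fixes the covariance of $p'$ and exchanges $Q_1$ and $Q_2$. The triangle inequality gives $2d(Q_1,Q_2)\le4\kappa$.

Apply one linear map to both $X$ and $Y$, so that $Q_1=\operatorname{diag}(1+\lambda_i)$ and $Q_2=\operatorname{diag}(1-\lambda_i)$. Let $m=(m_1,m_2)$ and $q=N(m,\mathrm{Id})$. Then

$$
\int p^{3/2}q^{-1/2}=\prod_i(1-\lambda_i^2)^{-1/4}\Big(1-\frac{\lambda_i^2}4\Big)^{-1/2}\le\prod_i(1-\lambda_i^2)^{-3/8}=e^{\frac34d(Q_1,Q_2)} .
$$

By (12) with $\alpha=\frac12$, we get $\mathrm{KL}(\nu\|q)\le6\kappa$.

**The mean is controlled.** Let $a=|m|$, and let $q_\theta$ be the image of $q$ under rotation of the pair by the angle $\theta$. By invariance, $\int\sqrt{dq_\theta\,d\mu}$ does not depend on $\theta$. Average $\sqrt{q_\theta}$ over $\theta$ and apply Cauchy–Schwarz:

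$$
e^{-\mathsf b(q,\mu)}\le\frac1\pi\int_0^\pi e^{-\frac{a^2}2\sin^2(\theta/2)}d\theta\le\int_0^1\Big(1+\frac{a^2t^2}3\Big)^{-3/2}dt=\Big(1+\frac{a^2}3\Big)^{-1/2}\le(1+a^2)^{-1/6}.
$$

Since $\mathsf b(q,\mu)\le7\kappa$ by (11), we have $\log(1+a^2)\le42\kappa$.

**The mean is absorbed in the kernel.** Let $\Sigma=\operatorname{diag}(Q,Q)$. The matrix $2\Sigma-\mathrm{Id}$ dominates both $\Sigma$ and $\mathrm{Id}+mm^\top$, and $\det Q\le(1+a^2)^2$. Hence

$$
\int\frac{q^2}{\gamma_Q\otimes\gamma_Q}=\frac{\det\Sigma}{\sqrt{\det(2\Sigma-\mathrm{Id})}}\,e^{m^\top(2\Sigma-\mathrm{Id})^{-1}m}\le(1+a^2)^2e^{a^2/(1+a^2)}\le(1+a^2)^3 .
$$

Now (12) with $\alpha=1$ gives the bound $12\kappa+126\kappa$. ∎

**Theorem 2.2.** *Every invariant pair satisfies $\mathcal I\le\Gamma\le C\mathcal I$, and some random kernel has cost at most $C\mathcal I$.*

*Proof.* **Lower bound.** For any random kernel, $\mathcal I\le I(X;Q)+I(X;Y|Q)$. The first term is at most $I(Z;Q)$. The second is at most $\mathbb E\,\mathrm{KL}(P_{Z|Q}\|\gamma_Q\otimes\gamma_Q)$, because mutual information is the least relative entropy to a product law.

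**Regular pairs.** Fix $\varepsilon>0$. Choose $U_y$ measurably from the countable family of Appendix A.1, within $\varepsilon$ of the infimum $S(\mu_y)$. Apply Lemma A.3 conditionally on $Y=y$; its construction is explicit and measurable in $y$. This gives a random Gaussian law $G=N(T,\mathrm{Cov}(U_Y)^{-1})$, coupled with $X$. We have $I(X;G)\le\mathcal I+I(X;T|Y)$. Convexity of relative entropy and Theorem 2.1 then give

$$
\kappa_0:=I(X;G)+\mathbb E\,\mathrm{KL}(P_{X|G}\|G)\le\mathcal I+9016\Lambda(\mathcal I+\varepsilon).
$$

Retain only the channel $P_{G|X}$. Given $Z$, apply it independently to each of

$$
X,\qquad Y,\qquad (X+Y)/\sqrt2,\qquad (X-Y)/\sqrt2 ,
$$

which all have the same density $f$. Call the outputs $\mathbf G=(G_1,\dots,G_4)$, and put $\nu=P_{Z|\mathbf G}$. By conditional independence,

$$
\mathbb E\,\mathrm{KL}(\nu\|P_Z)=I(Z;\mathbf G)\le4I(X;G)\le4\kappa_0 .
$$

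Let $p=G_1\otimes G_2$, and let $p'$ be $G_3\otimes G_4$ in the rotated coordinates. Identifying $G$ with its density,

$$
\mathbb E\log\frac{f(X)}{G(X)}=\mathbb E\,\mathrm{KL}(P_{X|G}\|G)-I(X;G)\le\kappa_0 .
$$

Therefore

$$
\mathbb E\,\mathrm{KL}(\nu\|p)=I(Z;\mathbf G)+\mathcal I+2\,\mathbb E\log\frac{f(X)}{G(X)}\le6\kappa_0+\mathcal I,
$$

and by invariance the same holds for $p'$.

Lemma A.4 provides a kernel $Q$ that is a function of $\mathbf G$. Conditioning on $Q$ instead of $\mathbf G$ increases neither term of the cost. So the cost of $Q$ is at most

$$
4\kappa_0+138(16\kappa_0+2\mathcal I)\le C(\mathcal I+\varepsilon),\qquad C=2\cdot10^7\Lambda .
$$

**General pairs.** Assume $\mathcal I<\infty$. Form a pair $Z^k$ as follows. Keep the first $\min(k,n)$ inputs. Condition on the event $E_k$ that this array has Euclidean norm at most $R_k$, with $R_k$ chosen so that $\mathbb P(E_k)\to1$. Then add independent $N(0,\mathrm{Id}/k)$ noise.

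The pair $Z^k$ is regular and invariant. Its mutual information is at most $(\mathcal I+\epsilon_k)/\mathbb P(E_k)$, where $\epsilon_k\to0$ is the entropy of the indicator of $E_k$. So it has a kernel $Q^k$ of cost at most $C\mathcal I+o(1)$. Pad $Z^k$ and $Q^k$ with zeros. Then $Z^k\to Z$ in law for the product topology.

The kernels are tight. Indeed, fix an input $a$ and consider the event $\{|X_a|\le R,\ Q_{aa}\ge M\}$, with $M>R^2$. It has probability at most $R/\sqrt M$ when the pair is drawn from $\gamma_{Q^k}\otimes\gamma_{Q^k}$. Since the costs are bounded, its probability under the law of $(Z^k,Q^k)$ is $O(1/\log(\sqrt M/R))$, uniformly in $k$. Thus each diagonal entry is tight, and positive semidefiniteness controls the others.

Let $(Z,Q)$ be a subsequential limit. Restrict $Z^k$ to a fixed finite set of inputs, which does not increase the cost. Each term of the cost is then a relative entropy between two weakly convergent laws, because $Q\mapsto\gamma_Q$ is weakly continuous. By joint lower semicontinuity, the restricted cost of $Q$ is at most $C\mathcal I$. Relative entropy is the increasing limit of these restrictions, so the full cost satisfies the same bound. ∎

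### A.4 Corollaries

Let $Q$ be a random kernel of cost at most $C\mathcal I$.

*Proof of Corollary 2.1.* Inequality (11) with $\nu=P_{Z|Q}$ gives $\mathbb E\,\mathsf b(P_Z,\gamma_Q\otimes\gamma_Q)\le C\mathcal I$. Some value of $Q$ satisfies the same bound. Conclude with $\mathrm{TV}^2\le1-e^{-\mathsf b}$. ∎

*Proof of Corollary 2.2.* Let $i_1$ be the log-density of $P_{Z,Q}$ relative to $P_Z\otimes P_Q$. Let $i_2$ be its log-density relative to the law under which $Q\sim P_Q$ and $Z|Q\sim\gamma_Q\otimes\gamma_Q$. The negative part of a log-likelihood ratio has mean at most $1/e$, so $\mathbb E(|i_1|+|i_2|)\le C\mathcal I+2$.

Let $\rho(\cdot,Q)$ be the density of the absolutely continuous part of $\gamma_Q\otimes\gamma_Q$ with respect to $P_Z$. Almost surely, $\rho(Z,Q)=e^{i_1-i_2}$. By Markov's inequality, the event $E=\{i_1\le t,\ \rho\ge e^{-t}\}$ has probability at least $1-\varepsilon/2$.

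Draw $M=\lfloor e^{2t}\rfloor$ independent kernels $Q_j$ from $P_Q$, and put $\pi(z)=\mathbb P(E\mid Z=z)$. Each $(z,Q_j)$ lies in $E$ with probability at least $e^{-t}\pi(z)$. So none does with probability at most

$$
(1-e^{-t}\pi(z))^M\le1-\pi(z)+\exp(-Me^{-t})\le1-\pi(z)+\varepsilon/2 .
$$

Hence, for some draw, $\max_j\rho(z,Q_j)\ge e^{-t}$ outside a set of $P_Z$-measure at most $\varepsilon$. Integrate this inequality over $B$. ∎

*Proof of Corollary 2.3.* By data processing, $I(g;Q)$ and $\mathbb E\,\mathrm{KL}(P_{g|Q}\|\gamma_Q)$ are both at most $C\mathcal I$. Let $\nu_a$ be the law of $g_a$ given $Q$ and the earlier labels, and let $q_a$ be the corresponding conditional law under $\gamma_Q$. The chain rule gives $\sum_a\mathbb E\,\mathrm{KL}(\nu_a\|q_a)\le C\mathcal I$.

Under the Gaussian law $q_a$, the mean $m_a^Q$ minimizes the expected loss. Its excess loss over $\hat g_a$ under $\nu_a$ is therefore at most $2\,\mathrm{TV}(\nu_a,q_a)\le\sqrt{2\,\mathrm{KL}(\nu_a\|q_a)}$, by Pinsker's inequality. Take expectations, average over $a$, and apply Jensen's inequality. ∎
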